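# Greedy scheduling suffices for machine scheduling with resource dependent processing times

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider makespan minimization on unrelated parallel machines when the processing time of a job also depends on its allocation of one discrete renewable resource. Grigoriev, Sviridenko and Uetz obtained a 3.75-approximation algorithm for this problem from an LP rounding and a three-phase scheduling algorithm. We give a short, self-contained proof of their theorem. Our main observation is that the phases are unnecessary: after the rounding, every greedy list schedule meets the bound. This follows by integrating one inequality that holds at each point in time. The rounding is done by a known iterative relaxation argument, which we prove in a few lines. With the weights of the First Fit analysis for bin packing in the linear program, the same method yields a 3.7-approximation algorithm.

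## 1. Introduction

In the problem $R||C_{\max}$, each of $n$ jobs has to be placed on one of $m$ unrelated machines so that the last job completes as early as possible. Lenstra, Shmoys and Tardos [15] gave a 2-approximation algorithm and showed that no factor below $3/2$ is possible unless P=NP. Shmoys and Tardos [18] showed that the factor 2 can be kept while respecting a budget on assignment costs.

This paper concerns the variant in which jobs can be accelerated by a *renewable* resource, such as a pool of $k$ workers. Job $j$ takes time $p_{ijs}$ on machine $i$ if it holds $s$ units of the resource throughout its processing. The jobs in process may never hold more than $k$ units together. A solution must therefore fix a machine, an allocation and a starting time for each job. The main theorem of Grigoriev, Sviridenko and Uetz [7] is that this problem has a deterministic polynomial time 3.75-approximation algorithm. We give a simpler proof of that theorem, with no additional assumptions.

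## 2. History, related work and results

The first constant guarantee for the problem was 6.83 [6]. Kumar, Marathe, Parthasarathy and Srinivasan [13] obtained a randomized 4-approximation algorithm. In [7], their rounding is made deterministic, and it is shown that greedy list scheduling then achieves the factor 4. To reach 3.75, that paper modifies the relaxation and replaces the greedy algorithm. The jobs are split into three classes by their allocation, each class is scheduled by its own rule, and the analysis distinguishes the class of the last job. We know of no shorter proof, and of no smaller guarantee for unrelated machines.

**Related work.** Better bounds are known in special cases. There is a $(3+\varepsilon)$-approximation algorithm for dedicated machines [8]. For identical machines there are a $(3.5+\varepsilon)$-approximation algorithm [11] and an asymptotic approximation scheme [9]. List scheduling goes back to Graham [5], and its analysis under resource constraints to Garey and Graham [3]. For jobs of unit length, bin packing weights were used to analyze it in [4,12].

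**Results and methodology.** The proof has three steps.

Section 3 sets up the relaxation. It is that of [7, Section 6], with the aggregate resource constraint moved into the objective.

Section 4 rounds the relaxation by iterative relaxation [14,19]. This step is not new. The counting argument is in the style of Bansal, Khandekar and Nagarajan [1], and both our lemma and its proof specialize those of Linhares, Olver, Swamy and Zenklusen [16, Theorem 9]. We give a full proof, which replaces the graph structure and the two kinds of rounding stages in [7] by one count of nonzero variables.

Section 5 contains the main simplification. The analysis of the greedy algorithm in [7] follows the machine of the last job that uses at most half of the resource. We also follow the machine of the last job that uses at most a third. The two machines together account for every moment at which the resource is poorly used, so the plain greedy algorithm achieves 3.75 in any job order. This completes the proof of the theorem of [7].

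Section 6 is not needed for that proof. It averages over all thresholds up to one half and lowers the guarantee to 3.7. Apart from the polynomial time solvability of linear programs, we use no result from the literature in either proof.

## 3. Problem definition and LP relaxation

Let $V$ be the set of $n$ jobs, $M$ the set of $m$ machines, and $k\ge1$ the number of resource units. A *mode* $e=(i,j,s)$ is the option of running job $j$ on machine $i$ with $s\in\{0,\dots,k\}$ units. It has *length* $p_e=p_{ijs}$ and *share* $r_e=s/k$. The input is a list $E$ of modes, at least one per job, with numbers in binary. If $p_{ijs}$ is non-increasing in $s$, as in [7], it is enough to list $s=0$ and the values of $s$ at which $p_{ijs}$ drops. We make no other use of monotonicity. Identical and dedicated machines are special cases.

A *schedule* gives each job a mode and a starting time. The job is then *in process* during a half-open interval of the corresponding length. At any time, each machine may have at most one job in process, and the shares of the jobs in process must sum to at most 1. The *load* of a machine is the total length of its jobs.

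Lengths are integers, and we take them to be positive, since a job with a mode of length zero can be discarded. Rounding all starting times down preserves feasibility, so the optimal makespan $C^{\mathrm{OPT}}$ is an integer.

**Weights and costs.** Define the *weight* of a share $r$ by

$$
w(r)=\begin{cases}6r & \text{if } r\le 1/2,\\ 6r+1 & \text{if } r>1/2,\end{cases}
$$

and the *cost* of mode $e$ by $c_e=w(r_e)\,p_e$. For a schedule with makespan $T$, let $W(t)$ be the total weight of the jobs in process at time $t$. The total cost of the modes used by the schedule is then $\int_0^T W(t)\,dt$.

**Linear programming relaxation.** For $F\subseteq E$, write $F^j$ for the modes in $F$ of job $j$, and $F_i$ for those on machine $i$. Given a number $C$ and a set $N\subseteq M$, let $\mathrm{LP}_C(F,N)$ be the problem of minimizing $\sum_{e\in F}c_ex_e$ over $x\in\mathbb R^F_{\ge0}$ subject to

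$$
\sum_{e\in F^j}x_e=1\qquad\forall\, j\in V, \tag{1}
$$

$$
\sum_{e\in F_i}p_ex_e\le C\qquad\forall\, i\in N. \tag{2}
$$

The relaxation for makespan $C$ is $\mathrm{LP}_C(E(C),M)$, where $E(C)=\{e\in E\mid p_e\le C\}$.

**Lemma 1.** *In polynomial time one can find an integer $C^*\le C^{\mathrm{OPT}}$ such that the relaxation for makespan $C^*$ has a solution of cost at most $7C^*$.*

*Proof.* The modes of an optimal schedule form a solution of the relaxation for $C=C^{\mathrm{OPT}}$. At any time the shares in process sum to at most 1, and at most one of them exceeds $1/2$. Hence $W(t)\le7$, and the solution costs at most $7C$. The existence of a solution of cost at most $7C$ is preserved when $C$ grows. So binary search between 1 and $\sum_{e\in E}p_e$ finds the least integer $C^*$ with this property. □

## 4. The rounding procedure

The following lemma holds for arbitrary costs $c_e$.

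**Lemma 2.** *If the relaxation for makespan $C$ has a solution of cost at most $K$, then in polynomial time one can choose one mode per job so that the total cost is at most $K$ and every load is at most $2C$.*

*Proof.* Start with $F=E(C)$ and $N=M$, and repeat the following two steps.

1. Compute an optimal vertex $x$ of $\mathrm{LP}_C(F,N)$, and delete from $F$ all modes with $x_e=0$.
2. If $N=\emptyset$, return $F$. Otherwise remove from $N$ a machine $i$ with $\sum_{e\in F_i}p_e\le 2C$.

The current $x$ stays feasible for the next linear program, so the optimal cost never exceeds $K$.

Apart from nonnegativity, the program has $n+|N|$ constraints. A vertex therefore has at most $n+|N|$ positive coordinates. By (1), after step 1 we have

$$
\sum_{e\in F}(1-x_e)=|F|-n\le|N|. \tag{3}
$$

The terms on the left are nonnegative, and the sets $F_i$ are disjoint. So if $N\neq\emptyset$, some $i\in N$ has $\sum_{e\in F_i}(1-x_e)\le1$. By (2) and $p_e\le C$, this machine satisfies

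$$
\sum_{e\in F_i}p_e=\sum_{e\in F_i}p_ex_e+\sum_{e\in F_i}p_e(1-x_e)\le C+C .
$$

Thus step 2 can always be carried out, and we stop after solving $m+1$ linear programs.

At the end, (3) gives $|F|\le n$. By (1), $F$ then contains exactly one mode per job, each with $x_e=1$, so its cost is at most $K$. Every machine met the load bound when it left $N$, and $F$ has only shrunk since. □

## 5. An LP-based 3.75-approximation algorithm

Once the modes are fixed, each job $j$ has a machine and a share $r_j$. We schedule the jobs by the usual greedy rule.

> **Algorithm Round-and-List.** Compute $C^*$ by Lemma 1, and fix the modes by Lemma 2 with $C=C^*$ and $K=7C^*$. At time 0 and at each completion time, start waiting jobs one by one, in any order, for as long as some waiting job has an idle machine and fits into the unused resource.

**Theorem 1.** *Round-and-List is a deterministic polynomial time 3.75-approximation algorithm for unrelated parallel machine scheduling with resource dependent processing times.*

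Consider any schedule produced by the greedy rule from fixed modes. Let $T$ be its makespan, $L$ its largest load, and $u(t)$ the total share in process at time $t$. By the greedy rule, a job $j$ that waits at time $t$ while its machine is idle has $r_j>1-u(t)$. In particular, some job is in process at every time $t\in[0,T)$.

For a threshold $\theta\ge0$, let $j_\theta$ be the job that completes last among those of share at most $\theta$, with ties broken by index. Let $i_\theta$ be its machine, or machine 1 if there is no such job. Put $b_\theta(t)=1$ if $i_\theta$ is busy at time $t$, and $b_\theta(t)=0$ otherwise. Then $\int_0^T b_\theta(t)\,dt\le L$.

**Lemma 3.** *If $i_\theta$ is idle at time $t$, then $u(t)>1-\theta$ or every job in process has share greater than $\theta$.*

*Proof.* Suppose a job of share at most $\theta$ is in process. Then $j_\theta$ has not yet completed. Its machine is idle, so it is waiting, and $\theta\ge r_{j_\theta}>1-u(t)$. □

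**Lemma 4.** *For every $t\in[0,T)$,*

$$
W(t)+2\,b_{1/2}(t)+2\,b_{1/3}(t)\ \ge\ 4 . \tag{4}
$$

*Proof.* Write $u=u(t)$. Some job is in process, so Lemma 3 gives $u>1/2$ if $i_{1/2}$ is idle, and $u>1/3$ if $i_{1/3}$ is idle.

If both machines are busy, (4) is trivial. If exactly one is idle, then $W(t)\ge6u>2$, which suffices.

Let both be idle. If $u>2/3$, then $W(t)\ge6u>4$. Otherwise, by Lemma 3, all shares in process exceed $1/3$, so only one job is in process. Its share is $u>1/2$, and $W(t)=6u+1>4$. □

*Proof (of Theorem 1).* All steps take polynomial time. By Lemma 2, the chosen modes cost at most $7C^*$, and $L\le2C^*$. Integrating (4) over $[0,T)$ gives

$$
4T\ \le\ \int_0^T W(t)\,dt+4L\ \le\ 7C^*+8C^*\ \le\ 15\,C^{\mathrm{OPT}} .\qquad\square
$$

## 6. An LP-based 3.7-approximation algorithm

Lemmas 2 and 3 do not depend on the weights, so we may choose better ones. Let $h(r)=\min\{1,\max\{0,6r-1\}\}$ and

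$$
\tilde w(r)=\begin{cases}12r+h(r) & \text{if } r\le 1/2,\\ 10 & \text{if } r>1/2.\end{cases}
$$

This is ten times the First Fit weight function of Johnson, Demers, Ullman, Garey and Graham [10]. Writing it as a linear term plus a bonus follows [2,17]. Let $\tilde W(t)$ be the total weight in process under $\tilde w$. The first lemma below is the classical bound on the weight of a bin.

**Lemma 5.** *In every schedule, $\tilde W(t)\le17$ at all times.*

*Proof.* We have $h(r)\le3r$, so $\tilde W(t)\le15$ if no share in process exceeds $1/2$. Suppose that one does. The other shares sum to less than $1/2$, so at most two of them exceed $1/6$, and only these have a positive bonus $h$. One bonus is at most 1, and two positive bonuses sum to at most $6\cdot\frac12-2=1$. Hence $\tilde W(t)\le10+6+1$. □

**Lemma 6.** *In every greedy schedule, for every $t\in[0,T)$,*

$$
\tilde W(t)+4\,b_{1/2}(t)+12\int_0^{1/2}b_\theta(t)\,d\theta\ \ge\ 10 . \tag{5}
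$$

*Proof.* The integrand is a step function of $\theta$. Write $u=u(t)$, and let $\sigma$ be the smallest share in process. By Lemma 3, $b_\theta(t)=1$ whenever $\sigma\le\theta\le1-u$.

If some share in process exceeds $1/2$, then $\tilde W(t)\ge10$. If $u\le1/2$, then $b_\theta(t)=1$ for all $\theta\in[\sigma,1/2]$, and the left side of (5) is at least $12\sigma+4+12(\frac12-\sigma)=10$.

In the remaining case, $u>1/2$ and no share exceeds $1/2$, so at least two jobs are in process. Put $\tau=\min\{\sigma,1-u\}$. Then $3\tau\le2\sigma+(1-u)\le1$. As $h$ is non-decreasing, each job in process has bonus at least $h(\tau)\ge6\tau-1$. The integral in (5) is at least $\max\{0,1-u-\sigma\}=1-u-\tau$. So the left side of (5) is at least

$$
12u+2(6\tau-1)+12(1-u-\tau)=10 .\qquad\square
$$

**Theorem 2.** *With costs $c_e=\tilde w(r_e)\,p_e$, and with 17 in place of 7, Round-and-List is a deterministic polynomial time 3.7-approximation algorithm for unrelated parallel machine scheduling with resource dependent processing times.*

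*Proof.* By Lemma 5, the proof of Lemma 1 holds for the new costs with 17 in place of 7. Lemma 2 then yields modes of total cost at most $17C^*$ with $L\le2C^*$. Integrating (5) over $[0,T)$ gives

$$
10T\ \le\ 17C^*+4L+6L\ \le\ 37\,C^{\mathrm{OPT}} .\qquad\square
$$

## 7. Concluding remarks

The guarantee 3.7 consists of 2 for the machine loads and 1.7 for the resource. If all jobs have unit length and each has its own machine, then $L=1$, and the greedy rule with a fixed list is First Fit. The asymptotic worst-case ratio of First Fit is 1.7 [10]. So no choice of weights can lower the second term in an analysis of this form that covers all job orders.

We do not claim that 3.7 is tight for the algorithm as a whole. A suitable job order, or a joint analysis of rounding and scheduling, may give a better bound.

## References

1. N. Bansal, R. Khandekar and V. Nagarajan, Additive guarantees for degree-bounded directed network design, *SIAM Journal on Computing* **39** (2009), 1413–1431.
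2. G. Dósa and J. Sgall, First Fit bin packing: A tight analysis, Proc. 30th Symp. on Theoretical Aspects of Computer Science, 2013, 538–549.
3. M. R. Garey and R. L. Graham, Bounds for multiprocessor scheduling with resource constraints, *SIAM Journal on Computing* **4** (1975), 187–200.
4. M. R. Garey, R. L. Graham, D. S. Johnson and A. C. Yao, Resource constrained scheduling as generalized bin packing, *Journal of Combinatorial Theory, Series A* **21** (1976), 257–298.
5. R. L. Graham, Bounds for certain multiprocessing anomalies, *Bell System Technical Journal* **45** (1966), 1563–1581.
6. A. Grigoriev, M. Sviridenko and M. Uetz, Unrelated parallel machine scheduling with resource dependent processing times, Proc. IPCO, *Lecture Notes in Computer Science* 3509, Springer, 2005, 182–195.
7. A. Grigoriev, M. Sviridenko and M. Uetz, Machine scheduling with resource dependent processing times, *Mathematical Programming* **110** (2007), 209–228.
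8. A. Grigoriev and M. Uetz, Scheduling jobs with time-resource tradeoff via nonlinear programming, *Discrete Optimization* **6** (2009), 414–419.
9. K. Jansen, M. Maack and M. Rau, Approximation schemes for machine scheduling with resource (in-)dependent processing times, *ACM Transactions on Algorithms* **15**(3) (2019).
10. D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey and R. L. Graham, Worst-case performance bounds for simple one-dimensional packing algorithms, *SIAM Journal on Computing* **3** (1974), 299–325.
11. H. Kellerer, An approximation algorithm for identical parallel machine scheduling with resource dependent processing times, *Operations Research Letters* **36** (2008), 157–159.
12. K. L. Krause, V. Y. Shen and H. D. Schwetman, Analysis of several task-scheduling algorithms for a model of multiprogramming computer systems, *Journal of the ACM* **22** (1975), 522–550.
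13. V. S. A. Kumar, M. V. Marathe, S. Parthasarathy and A. Srinivasan, Approximation algorithms for scheduling on multiple machines, Proc. 46th IEEE Symp. on Foundations of Computer Science, 2005, 254–263.
14. L. C. Lau, R. Ravi and M. Singh, *Iterative Methods in Combinatorial Optimization*, Cambridge University Press, 2011.
15. J. K. Lenstra, D. B. Shmoys and É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, *Mathematical Programming* **46** (1990), 259–271.
16. A. Linhares, N. Olver, C. Swamy and R. Zenklusen, Approximate multi-matroid intersection via iterative refinement, arXiv:1811.09027, 2018.
17. J. Sgall, A new analysis of Best Fit bin packing, Proc. Fun with Algorithms, *Lecture Notes in Computer Science* 7288, Springer, 2012, 315–321.
18. D. B. Shmoys and É. Tardos, An approximation algorithm for the generalized assignment problem, *Mathematical Programming* **62** (1993), 461–474.
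19. M. Singh and L. C. Lau, Approximating minimum bounded degree spanning trees to within one of optimal, Proc. 39th ACM Symp. on Theory of Computing, 2007, 661–670.
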